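# Bad Windows in Parity Games: How Fast Their Frequency Decays with the Time Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Window parity and parity-response objectives add a time bound $\lambda$ to a parity game. When the system cannot meet any such bound, it may still make violations rare. We ask how the least frequency of violations that it can guarantee decays as $\lambda$ grows. For parity-response games with any number of dimensions, this frequency is eventually zero, or $\Theta(1/\lambda)$, or $\Theta(\lambda^{-(1-1/k)})$ for an integer $k\ge 1$. For one-dimension window parity games, it is eventually zero or equal to $\lambda^{-\gamma}$ up to polylogarithmic factors, for a rational $\gamma\in[0,1]$, and every such rational occurs. In both cases the exponent is computable. The two approaches, which agree on whether some time bound can be met, thus behave very differently once a small fraction of violations is tolerated.

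## 1 Introduction

**Parity games with time bounds.** In a parity game, a system $\mathcal P_1$ plays against its environment $\mathcal P_2$ on a finite graph labeled by priorities. Odd priorities act as requests, and smaller even priorities answer them. Bruyère, Hautem and Randour [1] compare two ways of imposing a deadline $\lambda$. *Parity-response* (PR), which comes from finitary parity games [2], requires each request to be answered in fewer than $\lambda$ steps. *Window parity* (WP), modeled on window mean-payoff games [3], requires the running minimum of the priorities, started at any position, to become even in fewer than $\lambda$ steps. They prove that the two objectives coincide when $\lambda$ is existentially quantified.

**Missed deadlines.** These objectives do not distinguish a system that misses every deadline from one that almost never does. Consider the game that separates them from parity in [1, Example 4]. It is a cycle with priorities $1,2,0$, and $\mathcal P_2$ may wait on the middle vertex. Player $\mathcal P_1$ loses for every $\lambda$. Yet each violation takes $\mathcal P_2$ at least $\lambda+1$ steps, so at most a fraction $1/(\lambda+1)$ of the windows are bad.

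Let $\mathsf{val}_\lambda$ be the least long-run frequency of bad windows that $\mathcal P_1$ can guarantee in a given game. *At which rates can $\mathsf{val}_\lambda$ decay, and do the two approaches still agree?* The rate tells how long the deadline must be for a fraction $1-\varepsilon$ of the windows to be good. Table 1 summarizes the answer.

| | PR, $n$ dimensions | WP, one dimension |
|---|---|---|
| Exponents $\gamma$ | $1$, and $1-\frac1k$ for $1\le k\le \frac{nd}2$ | all rationals in $[0,1]$, as $d$ varies |
| Precision | constant factors | polylogarithmic factors |
| Smallest positive exponent | at least $\frac12$ | arbitrarily small, already for $d=4$ |

*Table 1: Decay rates $\lambda^{-\gamma}$ of $\mathsf{val}_\lambda$ when $\mathcal P_1$ loses the bounded objective. Priorities range over $\{0,\dots,d\}$.*

**Our contributions.**

1. We place the known objectives on this scale (Proposition 4). The frequency is eventually zero if $\mathcal P_1$ wins the bounded objective, and $\Omega(1/\lambda)$ otherwise. A single strategy, independent of $\lambda$, makes it tend to zero exactly when $\mathcal P_1$ wins the parity objective.
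2. For one-dimension WP games, we prove that the decay has a **computable rational exponent**, up to polylogarithmic factors, and that **every rational in $[0,1]$ occurs**. Whether the frequency tends to zero is decidable in polynomial time (Theorem 5).
3. For PR games in any dimension, we give the **complete list of decay rates** up to constant factors (Theorem 9).

We leave open whether the logarithmic factors can be removed, the case of multi-dimension WP games, and the complexity of computing the exponents.

**Comparison.** With PR, if every tolerance $\varepsilon$ can be achieved, then a deadline $O(\varepsilon^{-2})$ suffices. With WP, a deadline of order $\varepsilon^{-k}$ may be needed, for any $k$. The difference comes from small odd priorities. In WP, such a priority makes all open windows harder to close, whereas in PR it has no effect on earlier requests. For both approaches, exponents strictly between $0$ and $1$ occur only when $\mathcal P_1$ loses the parity game, and he must then tune his strategy to $\lambda$.

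**Other related work.** Weinert and Zimmermann [4] study the least deadline that can be met in PR games. Horn, Thomas, Wallmeier and Zimmermann [5] minimize average waiting times in request-response games. Le Roux [6] considers objectives that tolerate a bounded number of missed deadlines. Window objectives have also been extended to Markov decision processes [7] and timed games [8]. To our knowledge, the decay of the frequency of violations has not been studied.

The closest result in spirit is due to Colcombet, Daviaud and Zuleger [9], who show that max-plus automata have computable rational growth exponents. There, one agent writes the whole word, whereas our plays are built by two opponents. We borrow the removal of a least priority from the recursive algorithms for infinite games [10, 11], and the peeling of attractors from [2, 3]. Obtaining rational exponents from real algebra goes back to Bewley and Kohlberg [12].

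**Outline.** Section 2 recalls standard tools. Section 3 defines the frequencies and relates them to known objectives. Section 4 treats WP games and Section 5 treats PR games.

## 2 Preliminaries

**Game structures.** A *game structure* $G=(V_1,V_2,E)$ is a finite directed graph on $V=V_1\uplus V_2$ in which every vertex has a successor. Player $\mathcal P_i$ chooses the successor at vertices of $V_i$. *Plays* are infinite paths, *histories* are finite paths, and $|h|$ is the number of vertices of a history $h$. Strategies are deterministic and may use unbounded memory. We are given priority functions $p_1,\dots,p_n\colon V\to\{0,\dots,d\}$, with $d\ge2$ even. The *parity objective* asks that, in every dimension, the least priority seen infinitely often be even.

A *subgame* is a nonempty set $H\subseteq V$ in which every vertex has a successor. We identify it with the induced game structure. The *attractor* of a set for a player consists of the vertices from which he can force a visit to that set.

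**Classical games.** We use the following facts [13]. Reachability and Büchi games are determined with memoryless strategies, and games of finite duration are determined. In Streett games, which include conjunctions of parity objectives, either $\mathcal P_1$ wins with finite memory or $\mathcal P_2$ wins with a memoryless strategy.

**Real algebra.** *Definable* means first-order definable in $(\mathbb R,+,\times,<)$. This theory is decidable. Every eventually positive definable function satisfies $s(T)\sim cT^\alpha$ as $T\to\infty$, for some $c>0$ and some rational $\alpha$ [14].

Logarithms are in base two. Constants in asymptotic notation may depend on the game. We write $a(\lambda)\approx b(\lambda)$ if, for some $\kappa$, the ratio $a(\lambda)/b(\lambda)$ eventually lies between $\log^{-\kappa}\lambda$ and $\log^\kappa\lambda$.

## 3 Counting bad windows

**Definition 1.** Let $h=v_0\dots v_{t-1}$. A position $j<t$ is

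- *PR-open* in $h$ if, for some $m$, none of $p_m(v_j),\dots,p_m(v_{t-1})$ is even and at most $p_m(v_j)$;
- *WP-open* in $h$ if, for some $m$, the number $\min_{j\le i\le l}p_m(v_i)$ is odd for all $l$ with $j\le l<t$.

Fix $\mathsf X\in\{\mathsf{PR},\mathsf{WP}\}$, and let $\mathrm{open}(h)$ be the number of open positions of $h$. The other positions are *closed*. A position $j$ of a play $\pi$ is *$\lambda$-bad* if it is open in $\pi[j,j+\lambda-1]$. We set
$$\mathrm{freq}_\lambda(\pi)=\limsup_{t\to\infty}\frac{|\{j<t : j\text{ is }\lambda\text{-bad}\}|}{t},\qquad \mathsf{val}^{\mathsf X}_\lambda(v)=\inf_{\sigma}\sup_{\pi}\ \mathrm{freq}_\lambda(\pi),$$
where $\sigma$ ranges over the strategies of $\mathcal P_1$, and $\pi$ over the plays from $v$ consistent with $\sigma$.

The *fixed* objective of [1] asks for finitely many $\lambda$-bad positions. The *bounded* objective asks for this for some $\lambda$.

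A PR-open position is WP-open, so $\mathsf{val}^{\mathsf{PR}}_\lambda\le\mathsf{val}^{\mathsf{WP}}_\lambda$. For both notions,
$$\mathrm{open}(h')\le \mathrm{open}(hh')\le\mathrm{open}(h)+\mathrm{open}(h').$$
Moreover, a $\lambda$-bad position is open in every factor of length at most $\lambda$ that contains it. This gives the *block principle*: if a play can be cut into blocks $h$ with $|h|\le\lambda$ and $\mathrm{open}(h)\le\varepsilon|h|$, then $\mathrm{freq}_\lambda\le\varepsilon$.

**Example 2.** Take a cycle with priorities $3,1,2$, in which $\mathcal P_1$ may wait on the first vertex. For WP, every occurrence of $3$ or $1$ is bad, so $\mathsf{val}^{\mathsf{WP}}_\lambda=2/3$. For PR and $\lambda\geq3$, the play $(3^{\lambda-2}\,1\,2)^\omega$ gives $\mathsf{val}^{\mathsf{PR}}_\lambda\le1/\lambda$. ◁

**From subgames to the whole game.** The next lemma allows us to prove lower bounds by looking at one finite stretch of play.

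**Lemma 3.** *Let $\varepsilon_1\ge 0$ and $\varepsilon_2>0$ be functions of $\lambda$. Suppose that every subgame $H$ is labeled in one of two ways.*

- *It is* good*, and the value computed in $H$ is $O(\varepsilon_1)$ at every vertex of $H$.*
- *It is* poor*, and has a* witness *vertex. From this vertex, for some $C$ and all large $\lambda$, player $\mathcal P_2$ can force in $H$ at least $\lambda\varepsilon_2(\lambda)/C$ of the first $C\lambda$ positions to be $\lambda$-bad.*

*Then there is $W\subseteq V$ such that $\mathsf{val}_\lambda=O(\varepsilon_1)$ on $W$ and $\mathsf{val}_\lambda=\Omega(\varepsilon_2)$ outside $W$. It is computable in polynomial time, given access to the labels and witnesses.*

*Proof.* We maintain a set $W$, initially empty, that equals its $\mathcal P_1$-attractor and on which $\mathsf{val}_\lambda=O(\varepsilon_1)$. Let $H_0=V\setminus W$. While $H_i$ is nonempty and poor, obtain $H_{i+1}$ by removing the $\mathcal P_2$-attractor, in $H_i$, of its witness. Each nonempty $H_i$ is a subgame that $\mathcal P_2$ can leave only toward $W$.

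Suppose that some $H_i$ is good. Frequencies do not depend on finite prefixes, so $\mathsf{val}_\lambda=O(\varepsilon_1)$ on the $\mathcal P_1$-attractor of $W\cup H_i$. We replace $W$ by this larger set and start again.

Otherwise the sequence ends with the empty set. From $H_i\setminus H_{i+1}$, player $\mathcal P_2$ makes an *attempt*: he attracts the play to the witness of $H_i$, then follows the given strategy for $(C+1)\lambda$ steps. The attempt is interrupted only if $\mathcal P_1$ leaves $H_i$. As $\mathcal P_1$ cannot leave $H_0$, this decreases $i$. Hence one of any $|V|$ consecutive attempts succeeds, and $\mathcal P_2$ obtains $\Omega(\lambda\varepsilon_2)$ bad positions every $O(\lambda)$ steps. ∎

**Relationship with known objectives.** The bounded objective and the parity objective can both be recovered from frequencies.

**Proposition 4.** *In any dimension, the following hold for both WP and PR.*

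1. *If $\mathcal P_1$ wins the bounded objective from $v$, then $\mathsf{val}_\lambda(v)=0$ for all large $\lambda$. Otherwise $\mathsf{val}_\lambda(v)=\Omega(1/\lambda)$.*
2. *Player $\mathcal P_1$ wins the parity objective from $v$ if and only if he has one strategy, independent of $\lambda$, for which $\sup_\pi\mathrm{freq}_\lambda(\pi)\to0$. In that case $\mathsf{val}_\lambda(v)=O(1/\lambda)$.*

*Proof.* (1) For large $\lambda$, the bounded and fixed objectives, for both WP and PR, have the same winning set [1, Theorem 9]. This gives the first claim, and it suffices to prove the second for PR.

Cut a play into nonempty *stages*, each ending once all requests pending at its start have been answered. Completing infinitely many stages is a Büchi condition on a finite extension of the game. Call a subgame good if $\mathcal P_1$ wins this condition from all its vertices. He can then bound the length of the stages, so the value is eventually zero. Otherwise, from some vertex, $\mathcal P_2$ can bound the number of completed stages by a constant $M$. Some stage that starts within $M\lambda$ steps then lasts more than $\lambda$ steps, which yields a bad position.

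By Lemma 3, $\mathsf{val}^{\mathsf{PR}}_\lambda(v)$ is eventually zero or $\Omega(1/\lambda)$. If $\mathcal P_1$ loses the bounded objective, then for each $\lambda$, player $\mathcal P_2$ wins the Büchi game asking for infinitely many $\lambda$-bad positions. He can produce them with bounded gaps, so the value is never zero.

(2) Suppose that $\mathcal P_1$ wins with a strategy having $M$ memory states. In a factor of a consistent play, two positions that are WP-open in the same dimension cannot have the same vertex and memory state. Indeed, the cycle between them would have an odd minimum and could be repeated forever. So every factor has at most $n|V|M$ open positions, and the block principle applies.

Conversely, let $\pi$ be the outcome of any strategy of $\mathcal P_1$ against a memoryless winning strategy of $\mathcal P_2$. Let $E^+$ be the set of edges with positive upper density in $\pi$. Decomposing prefixes into simple cycles shows that each edge of $E^+$ lies on a cycle in $E^+$. Thus $(V,E^+)$ has a nontrivial strongly connected component that no edge of $E^+$ leaves. Since the strategy of $\mathcal P_2$ is winning, some dimension has an odd minimum on this component, attained at a vertex $w$.

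For fixed $\lambda$, the positions followed within $\lambda$ steps by an edge outside $E^+$ have density zero. All other occurrences of $w$ are bad for PR. Hence $\mathrm{freq}_\lambda(\pi)$ is at least the upper density of $w$, which is positive and independent of $\lambda$. ∎

## 4 One-dimension window parity games

In this section $n=1$, and "open" means WP-open. The *level* of an open position $j$ of $h$ is the least priority from $j$ to the end of $h$. As observed in [1], when a position becomes closed, all later positions seen so far are closed too.

**Theorem 5.** *The following hold for one-dimension WP games.*

1. *If $\mathcal P_1$ loses the bounded objective from $v$, then $\mathsf{val}^{\mathsf{WP}}_\lambda(v)\approx\lambda^{-\gamma}$ for a computable rational $\gamma\in[0,1]$.*
2. *Either $\mathsf{val}^{\mathsf{WP}}_\lambda(v)=\Omega(1)$, or $\mathsf{val}^{\mathsf{WP}}_\lambda(v)=O(\lambda^{-1/J})$ with $J=|V|(d/2+1)$. One can decide which in polynomial time.*
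3. *For every rational $\gamma\in[0,1]$, some game has $\mathsf{val}^{\mathsf{WP}}_\lambda(v)=\Theta(\lambda^{-\gamma})$. For $\gamma=1/k$ with $k$ an integer, $d=4$ suffices.*

**Overview.** Item 1 reduces to a game of finite duration $T$ in which $\mathcal P_1$ must keep the number of open positions below a bound $B$. We show that the set of winning pairs $(B,T)$ is definable, up to polylogarithmic factors. The proof removes one vertex at a time. Doing so turns the constant bound into a bound that depends on time, so we need a class of bounds that is closed under this operation.

### 4.1 Exit games

An *exit structure* is a game structure with an additional set $U$ of vertices, called *exits*. Exits have no outgoing edge and carry the odd priority $-1$. A *run* is a path $\rho$ that ends in an exit. Note that $1\le\mathrm{open}(\rho)\le|\rho|$.

A *budget* $f$ consists of a real *horizon* $T>0$ and functions $f_u=R+K_u$ on $[0,\infty)$, one for each $u\in U$, such that:

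- $R$ is continuous, concave, nondecreasing and piecewise affine, with $R(0)=0$;
- each $K_u$ is a nondecreasing right-continuous step function with values in $\{-\infty\}\cup[0,+\infty]$, and equals $+\infty$ on $[T,\infty)$.

All these functions have finitely many pieces, and all exits share the same $R$.

Player $\mathcal P_1$ *meets* $f$ from $v$ if he has a strategy such that every consistent run $\rho$ from $v$, ending in $u$, satisfies $\mathrm{open}(\rho)\le f_u(|\rho|)$. Infinite plays are unconstrained. For $C>0$, the rescaled budget $f^C$ is given by
$$f^C_u(t)=C\,f_u(Ct).$$
It has horizon $T/C$, and it becomes easier to meet as $C$ grows.

A budget with at most $s$ pieces is described by a tuple of reals, together with flags for the infinite values. A set of budgets is *effectively definable* if, for each $s$, one can compute a formula defining its members with at most $s$ pieces.

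**Proposition 6.** *For every exit structure and vertex $v$, there are an effectively definable set $\mathcal S$ of budgets and a constant $\kappa$ with the following property. For every budget $f$ with horizon $T$, and for $C=\log^\kappa(T+4)$,*
$$\mathcal P_1\text{ meets }f^{1/C}\text{ from }v\ \Longrightarrow\ f\in\mathcal S\ \Longrightarrow\ \mathcal P_1\text{ meets }f^{C}\text{ from }v.$$

### 4.2 Removing a vertex

Let $G$ be an exit structure, and let $z$ have the least priority among the vertices that are not exits. Let $G'$ be obtained by turning $z$ into an exit. Every run $\rho$ of $G$ factors as $\rho_1\cdots\rho_q$ into runs of $G'$, called *rounds*, all but the last ending in $z$. By the choice of $z$,
$$\mathrm{open}(\rho)=\sum_{j=1}^q\mathrm{open}(\rho_j)\ \text{ if }p(z)\text{ is odd},\qquad \mathrm{open}(\rho)=\mathrm{open}(\rho_q)\ \text{ if }p(z)\text{ is even},\tag{1}$$
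where rounds are evaluated in $G'$. We say that $\mathcal P_1$ achieves something *after $z$* if he achieves it from some successor of $z$ when $z\in V_1$, and from every successor when $z\in V_2$.

**Certificates.** Fix a vertex $v$ and a budget $f$ for $G$ with horizon $T$. A *certificate* for $f$ gives rise to *obligations*. These are budgets for $G'$ with horizon $T$, each to be met either from $v$ or after $z$. We write $(f,F)$ for the budget that extends $f$ by the function $F$ at the exit $z$.

*If $p(z)$ is even*, a certificate is a number $\theta\in[0,T]$. Let $F$ equal $-\infty$ before $\theta$ and $+\infty$ from $\theta$ on. The obligations are $(f,F)$ from $v$, and $(f(\theta+\cdot),+\infty)$ after $z$.

*If $p(z)$ is odd*, let $0=\theta_0<\dots<\theta_s=T$ consist of $0$, $T$ and the jump points of the $K_u$. A certificate is a function $F=R+K$, where $K$ is a step function as in the definition of budgets. We require that $K<+\infty$ on $[0,T)$ and that $K$ have at most one jump outside the $\theta_i$.

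The obligations are $(f,F)$ from $v$ and, for every real $b\in(0,T)$ with $F(b)\ne-\infty$, the following budget $g=g[b]$ after $z$:
$$g_z(t)=F(b)\min(1,t/b)+R(b+t)-R(b)+\begin{cases}0&\text{if }t<b,\\ K(b+t)&\text{if }t\ge b,\end{cases}$$
$$g_u(t)=\begin{cases}F(b)\min(1,t/b)+f_u(b+t)&\text{if }f_u(b+t)\ge F(b)/2,\\ -\infty&\text{otherwise,}\end{cases}\qquad(u\in U).$$
This is a budget, with concave part $F(b)\min(1,t/b)+R(b+t)-R(b)$. Informally, $F(b)$ is the number of open positions that $\mathcal P_1$ can afford when he is at $z$ at time $b$. Short rounds may add to this number at a rate of about $F(b)/b$.

Concavity gives $R(b+t)-R(b)\le R(b)t/b$. Since also $R(b)\le F(b)$, we have
$$F(b)\min(1,t/b)\le g_z(t)\le2F(b+t)\min(1,t/b),\qquad g_z(t)\ge F(b+t)\ \text{ for }t\ge b.\tag{2}$$

A certificate is *$C$-valid* if $\mathcal P_1$ meets $g^C$ for each of its obligations $g$.

**Lemma 7.** *Let $L=\log(T+4)$.*

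*(a) If some certificate for $f$ is $1$-valid, then $\mathcal P_1$ meets $f^{24L}$ from $v$.*

*(b) If $\mathcal P_1$ meets $f$ from $v$, then some certificate for $f$ is $24L$-valid.*

*Proof.* Suppose first that $p(z)$ is even. For (a), $\mathcal P_1$ meets the first obligation in the first round and the second obligation in all later rounds. By (1) and the monotonicity of the $f_u$, he meets $f$. For (b), fix a strategy meeting $f$. Let $\theta$ be the least length of a consistent first round ending in $z$, or $T$ if there is no such round shorter than $T$. The strategy meets the first obligation. Its continuation after such a round meets the second, which is trivial when $\theta=T$.

From now on, $p(z)$ is odd.

**Proof of (a).** Player $\mathcal P_1$ starts by meeting $(f,F)$. Whenever a round ends in $z$ and the total length so far is $b<T$, he meets $g[b]$ in the next round. This obligation exists, since $F\ge1$ from the end of the first round on.

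Consider a resulting run $\rho_1\cdots\rho_q$ ending in $u$, and let $b_j=|\rho_1\cdots\rho_j|$. We may assume that $q\ge2$ and $b_q<T$. Put $\Phi=F(b_{q-1})$. Then $\mathrm{open}(\rho_1)\le\Phi$. By (2) and the inequality $\min(1,x)\le\log(1+x)$,
$$\mathrm{open}(\rho_{j})\le2\Phi\log(b_{j}/b_{j-1})\qquad(1<j<q).$$
The last round respects $g[b_{q-1}]$, so $\Phi\le2f_u(b_q)$ and $\mathrm{open}(\rho_q)\le3f_u(b_q)$. By (1), the run has at most $(5+4\log T)f_u(b_q)$ open positions, as required.

**Proof of (b).** We proceed in four steps.

*Step 1: what $\mathcal P_1$ can afford at $z$.* For an integer $b\ge1$, let $\varphi(b)$ be the largest $a\in\{1,\dots,b\}$ such that, after $z$ in $G$, player $\mathcal P_1$ can ensure
$$a+\mathrm{open}(\rho)\le f_u(b+|\rho|)$$
for every run $\rho$, where $u$ is the exit of $\rho$. Let $\varphi(b)=0$ if there is no such $a$. The function $\varphi$ is nondecreasing, and $\varphi(b)=b$ for $b\ge T$.

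Suppose that $\varphi(b)\ge1$, and follow the corresponding strategy for one round. If this round has length $t$ and $x$ open positions, then (1) gives
$$\varphi(b)+x\le\varphi(b+t)\ \text{ if it ends in }z,\qquad\varphi(b)+x\le f_u(b+t)\ \text{ if it ends in }u\in U.\tag{3}$$
In the same way, the first round of a strategy meeting $f$ from $v$ satisfies $x\le\varphi(t)$ or $x\le f_u(t)$, respectively.

*Step 2: times at which $\varphi$ grows slowly.* Let $y_0$ be the least element of $\{1,2,4,\dots\}$ with $\varphi(y_0)\ge1$. Let $\mathcal D$ be the set of powers of two $y\ge y_0$ with $4y<T$. For $y\in\mathcal D$, let $y^*$ maximize $\varphi(b)2^{-Lb/y}$ over the integers $b\ge y$.

We have $y^*\le2y$. Indeed, $y^*=\xi y$ with $\xi>2$ would give
$$\xi y\ge\varphi(y^*)\ge2^{L(\xi-1)}\ge(2y)^{\xi-1}>\xi y.$$
Put $A(y)=\varphi(y^*)$. Then $\varphi(y)\le A(y)\le\varphi(2y)$, so $A$ is nondecreasing on $\mathcal D$.

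Let $\sigma_y$ be the strategy of (3) for $b=y^*$. By maximality, $\varphi(y^*+t)\le A(y)2^{Lt/y}$. Since $2^\xi-1\le\xi$ on $[0,1]$, the rounds of $\sigma_y$ satisfy
$$\begin{aligned}x&\le A(y)\,Lt/y&&\text{if they end in }z\text{ and }Lt\le y,\\ x&\le\varphi(2y+t)&&\text{if they end in }z,\\ A(y)+x&\le f_u(2y+t)&&\text{if they end in }u\in U.\end{aligned}\tag{4}$$

*Step 3: the certificate.* Call $y\in\mathcal D$ *heavy* if $A(y)>2R(2y)$. For $t\in[\theta_i,\theta_{i+1})$, let $K(t)=-\infty$ if $t<4y_0$, and otherwise let
$$K(t)=\max\big(\{0\}\cup\{A(y)/2: y\text{ heavy},\ 4y<\theta_{i+1}\}\big).$$
With $K=+\infty$ on $[T,\infty)$, the function $F=R+K$ is a certificate.

Whether or not $y\in\mathcal D$ is heavy, we have $F(t)\ge A(y)/2$ for all $t\ge4y$. Rounding an integer $b$ up to a power of two, and using $F=+\infty$ on $[T,\infty)$, we obtain
$$\varphi(b)\le2F(8b)\qquad\text{whenever }\varphi(b)\ge1.\tag{5}$$
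By Step 1, $\mathcal P_1$ therefore meets $(f,F)^8$ from $v$.

*Step 4: the obligations after $z$.* Let $4y_0\le b<T$, with $b\in[\theta_i,\theta_{i+1})$, and write $g=g[b]$. Let $y_1\in\mathcal D$ satisfy $b/8<y_1\le b/4$. If $K(b)\le A(y_1)/2$, put $y=y_1$. Otherwise, let $y$ be a heavy element attaining the maximum that defines $K(b)$. In this case $y>y_1$, because $A$ is nondecreasing. In both cases,
$$y>b/8\qquad\text{and}\qquad K(b)\le A(y)/2\le F(b).$$
We check that $\sigma_y$ meets $g^{24L}$. Consider a round of length $t$ with $x$ open positions.

If it ends in $z$ and $Lt\le y$, then (4) and (2) give
$$x\le2F(b)\min(1,8Lt/b)\le2g_z(8Lt).$$

If it ends in $z$ and $Lt>y$, then $24Lt\ge b$. Now (4), (5) and (2) give
$$x\le2F(16y+8t)\le2F(24Lt)\le2g_z(24Lt).$$

If it ends in $u\in U$, we claim that
$$A(y)/2+x\le f_u(b+2t).\tag{6}$$
For $y=y_1$, this follows from (4) and $2y\le b$. Otherwise $y$ is heavy and $4y<\theta_{i+1}$. By concavity,
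$$R(2y+t)\le R(2y)+R(t)\le A(y)/2+R(b+2t).$$
We also have $K_u(2y+t)\le K_u(b+2t)$. Indeed, if $2y+t<\theta_{i+1}$, then $K_u(2y+t)\le K_u(b)$. If not, then $t>2y$. Adding the two inequalities and using (4) proves (6).

By (6), $f_u(b+2t)\ge K(b)$. In particular this value is not $-\infty$, so it is also at least $R(b)$, and hence at least $F(b)/2$. Thus $g_u(2t)\ge f_u(b+2t)\ge x$. ∎

*Proof of Proposition 6.* We use induction on the number of vertices that are not exits. If $v$ is an exit, take $\mathcal S=\{f: f_v(1)\ge1\}$.

Otherwise, the induction hypothesis gives a set for each vertex of $G'$, and we may take a common constant $\kappa'$. A union or an intersection over the successors of $z$ gives a corresponding set for "after $z$". Let $\mathcal S$ consist of the budgets that have a certificate whose obligations all belong to the corresponding sets.

Certificates and obligations have a number of pieces bounded in terms of that of $f$ and of $|U|$. The budget $g[b]$ is definable from $f$, $F$ and $b$. Hence $\mathcal S$ is effectively definable.

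The construction commutes with rescaling. The certificates of $f^C$ are the rescaled certificates $\theta/C$ or $F^C$ of $f$, and their obligations are the budgets $g^C$. Let $C'=L^{\kappa'}$ and $C=L^\kappa$.

- If $f\in\mathcal S$, then $f$ has a $C'$-valid certificate. By Lemma 7(a), applied to $f^{C'}$, player $\mathcal P_1$ meets $f^{24LC'}$.
- If $\mathcal P_1$ meets $f^{1/C}$, then Lemma 7(b) gives a certificate for $f$ that is $\big(24\log(CT+4)/C\big)$-valid. If this number is at most $1/C'$, then $f\in\mathcal S$.

Both implications of the proposition thus hold when $C\ge24C'\log(CT+4)$. Since $L\ge2$ and $\log(CT+4)\le(\kappa+1)L$, this is true for all $T$ once $\kappa$ is large enough. ∎

### 4.3 The exponent is rational

We now prove Item 1 of Theorem 5.

**Doomed positions.** Fix a subgame $H$. For $w\in H$, let $e(w)$ be the least even $e\le d$ such that $\mathcal P_1$ can force, from $w$ in $H$, a prefix whose minimum is even and at most $e$. Let $e(w)=d$ if there is none.

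When a history $h$ is followed by $w$, call an open position of $h$ *doomed* if its level is less than $e(w)$. By determinacy of reachability games, $\mathcal P_2$ can keep all doomed positions open forever. On the other hand, $\mathcal P_1$ can close all other positions of $h$ within a constant number $D$ of steps.

We build an exit structure that counts doomed positions. For each $w\in H$, add a vertex $\hat w$ of $\mathcal P_2$ with priority $d$, and redirect to $\hat w$ all edges entering $w$. From $\hat w$, player $\mathcal P_2$ moves either to $w$, or to a new vertex of priority $e(w)$ followed by the unique exit. A run from $\hat v$ corresponds to a possibly empty history $h$ followed by some $w$. Its length is $2|h|+3$, and its number of open positions is one more than the number of doomed positions of $h$.

**Growth of their number.** Let $[B,T]$ be the budget with $R=0$ that equals $B$ on $[0,T)$. Let $\mu_v(T)$ be the least $B$ such that $\mathcal P_1$ meets $[B,T]$ from $\hat v$. This function is nondecreasing, and for $T>3$ it takes integer values between $1$ and $T$.

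Take $\mathcal S$ and $C=\log^\kappa(T+4)$ from Proposition 6. The function $s(T)=\inf\{B\geq 0:[B,T]\in\mathcal S\}$ is definable, and
$$\mu_v(T/C)/C\le s(T)\le C\mu_v(CT).$$
Hence $s(T)=\Theta(T^\alpha)$ for a rational $\alpha\in[0,1]$, and $\mu_v(T)\approx T^\alpha$ by monotonicity. For each rational $\alpha$, the statement $s(T)=\Theta(T^\alpha)$ is a first-order sentence, so $\alpha$ can be found by enumeration. Let $\alpha(H)$ be the largest of these exponents over $v\in H$, and put $\gamma(H)=1-\alpha(H)$.

From every $v\in H$, player $\mathcal P_1$ can produce a block of length $\lambda$ with at most $\mu_v(2\lambda+4)+D$ open positions. He bounds the number of doomed positions for $\lambda-D$ steps, and then closes the others. So the value in $H$ is at most $\lambda^{-\gamma(H)}$, up to a polylogarithmic factor.

Conversely, from a vertex $v$ attaining $\alpha(H)$, player $\mathcal P_2$ can force $\mu_v(\lambda)-1$ doomed positions within $\lambda$ steps, and keep them open. If $\gamma(H)<1$, their number is $\approx\lambda^{1-\gamma(H)}$.

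**Conclusion.** Let $\Gamma$ be the finite set consisting of $0$, $1$ and all the $\gamma(H)$. For consecutive elements $\gamma<\gamma'$ of $\Gamma$, label $H$ good if $\gamma(H)\ge\gamma'$, and poor otherwise. Lemma 3 applies with $\varepsilon_1\approx\lambda^{-\gamma'}$ and $\varepsilon_2\approx\lambda^{-\gamma}$. It shows that, up to polylogarithmic factors, $\mathsf{val}_\lambda(v)$ is at most $\lambda^{-\gamma'}$ or at least $\lambda^{-\gamma}$, and it computes which.

We also have $\mathsf{val}_\lambda(v)\le1$, and $\mathsf{val}_\lambda(v)=\Omega(1/\lambda)$ by Proposition 4. Hence $\mathsf{val}_\lambda(v)\approx\lambda^{-\gamma}$ for a computable $\gamma\in\Gamma$. ∎

### 4.4 Deciding whether the frequency vanishes

We prove Item 2. Fix a subgame $H$. A history *spares* an odd number $c$ if none of its prefixes has a minimum that is even and less than $c$. Appending such a history closes no position of level at most $c$.

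Let $Y_0=H\times\{-1,1,3,\dots,d-1\}$. Put $(w,c)$ in $Y_{i+1}$ if $\mathcal P_2$ can force from $w$ a history $h$, followed by a vertex $w'$, such that:

- $h$ spares $c$;
- $h$ has an open position, and the level $c'$ of the oldest one satisfies $(w',c')\in Y_i$.

This is a reachability game of polynomial size, since it suffices to track the minimum of $h$ and the level of its oldest open position. The sets $Y_i$ decrease and stabilize within $J$ steps.

Suppose that the limit is nonempty. Then $\mathcal P_2$ can chain such histories forever, and their lengths are bounded. Each contributes a position that is never closed. So $H$ is poor for $\varepsilon_2=1$.

Suppose that the limit is empty. The *rank* of a pair is the $i$ such that it lies in $Y_i\setminus Y_{i+1}$. Given an integer $N\ge2$, let $t_0=0$ and $t_j=N^j$ for $j\geq1$. From a vertex $w$, player $\mathcal P_1$ builds a block in stages, starting with the pair $(w,-1)$. Stage $j$ runs from time $t_{j-1}$ to time $t_j$. If its pair has rank $i$ and second component $c$, he plays a strategy witnessing that the pair is not in $Y_{i+1}$. There are three cases.

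- The stage spares $c$ and has an open position at its end. We mark the oldest one. Its level and the next vertex form a pair of rank less than $i$, which starts the next stage.
- The stage spares $c$ and has no open position at its end. We end the block, which has at most $t_{j-1}\le t_j/N$ open positions.
- At some point the stage ceases to spare $c$. Then $j\ge2$, and the position marked in stage $j-1$ closes, along with all later ones. We end the block at once. It has at most $t_{j-2}\le t_{j-1}/N$ open positions.

There are at most $J$ stages. The block thus has length at most $N^J$, and at most a fraction $1/N$ of its positions are open. So $H$ is good for $\varepsilon_1=\lambda^{-1/J}$, and Lemma 3 concludes. ∎

### 4.5 Every rational exponent occurs

Consider a game structure with an initial vertex and no priority $0$. It has *type* $\beta>0$, for WP or for PR, if the following hold for some constant $C$.

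- **(Up)** For each real $N\ge1$, player $\mathcal P_1$ can ensure $\mathrm{open}(h)\le|h|/N+CN^\beta$ for every factor $h$ of the play.
- **(Low)** For each real $B\ge1$, player $\mathcal P_2$ can force a prefix $h$ with $\mathrm{open}(h)\ge B$ and $|h|\le CB^{1+1/\beta}$.

Call a priority *neutral* if it is even and larger than all odd priorities in use. To give a player an *option* toward a new vertex $w$, subdivide every existing edge by a vertex of that player with neutral priority, and add an edge from it to $w$. As long as the option is not taken, this doubles lengths and does not change which positions are open.

**Lemma 8.**

*(a) Some game with priorities $1,2,3$ has type $1$ for both WP and PR.*

*(b) For WP and for PR, a game of type $\beta$ yields one of type $\beta/(1+\beta)$.*

*(c) For WP, a game of type $\beta$ yields one of type $\beta+1$.*

*(d) For WP and for PR, a game of type $\beta$ yields one with $\mathsf{val}_\lambda=\Theta(\lambda^{-1/(1+\beta)})$.*

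*Proof.* (a) Take a cycle with priorities $3,2,1$, in which $\mathcal P_1$ may wait on the first vertex. The play $(3^{\lceil N\rceil}\,2\,1)^\omega$ gives (Up). Within $O(B^2)$ steps, every play shows $\lceil B\rceil$ consecutive occurrences of $3$ or $\lceil B\rceil$ occurrences of $1$. This gives (Low).

In the remaining cases, an *episode* is a part of the play between two restarts of the old game. Every factor consists of complete episodes and at most two factors of episodes.

(b) Add $2$ to all priorities. Give $\mathcal P_1$ an option toward a path with priorities $2,1$ that leads to the initial vertex.

For (Up), he uses his old strategy for $M=N^{1/(1+\beta)}$ and takes the option after $\lceil N\rceil$ old vertices. A complete episode has one open position and length at least $N$. A factor of an episode has $O(N/M+M^\beta)=O(N^{\beta/(1+\beta)})$ open positions.

For (Low), $\mathcal P_2$ uses his old strategy for $B$ in each episode. Unless he succeeds, the episode ends within $O(B^{1+1/\beta})$ steps and leaves a position open forever. He thus succeeds within $O(B^{2+1/\beta})$ steps, as required.

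(c) Give $\mathcal P_2$ an option toward a path with priorities $1,3,2$ that leads to the initial vertex. Player $\mathcal P_1$ may wait on its middle vertex.

For (Up), he uses his old strategy for $N$ and waits $\lceil N(CN^\beta+1)\rceil$ steps on that vertex. The positions spent waiting are closed by the priority $2$, so a complete episode $h$ has at most $|h|/N$ open positions. A factor $h$ of an episode has at most $|h|/N+O(N^{\beta+1})$.

For (Low), let $N=B^{1/(\beta+1)}$. In each episode, $\mathcal P_2$ obtains $N^\beta$ open positions in $O(B)$ steps and takes the option. The priority $1$ keeps these positions open forever. This is the only step that fails for PR. If $\mathcal P_1$ now waits $B$ steps, then $\mathcal P_2$ has succeeded. Otherwise he succeeds after $\lceil N\rceil$ episodes, which take $O(B^{1+1/(\beta+1)})$ steps.

(d) Give $\mathcal P_2$ an option toward a neutral vertex on which he may wait. It leads, through a vertex of priority $0$, to the initial vertex. Let $N=\lambda^{1/(1+\beta)}$.

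Using (Up) in each episode, $\mathcal P_1$ ensures that every block of length $\lambda$ has $O(\lambda/N)$ open positions. Using (Low), $\mathcal P_2$ obtains $N^\beta=\lambda/N$ open positions in $O(\lambda)$ steps, waits $\lambda$ steps, and restarts. Hence $\mathsf{val}_\lambda=\Theta(1/N)$. ∎

Every positive rational is obtained from $1$ by the maps $\beta\mapsto\beta/(1+\beta)$ and $\beta\mapsto\beta+1$, which generate the Calkin–Wilf tree [15]. So every rational $\gamma\in(0,1)$ occurs. Using only (a), (c) and (d) gives $\gamma=1/k$ for all $k\geq2$, with $d=4$. A single vertex of odd priority gives $\gamma=0$, and the game of the introduction gives $\gamma=1$. This completes the proof of Theorem 5.

## 5 Multi-dimension parity-response games

Let $I$ be the set of pairs $(m,c)$, where $m$ is a dimension and $c$ an odd priority, and let $r=|I|=nd/2$. A vertex $v$ *requests* $(m,c)$ if $p_m(v)=c$. It *answers* $(m,c)$ if $p_m(v)$ is even and less than $c$. A position is PR-open exactly when one of its requests is still pending.

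**Theorem 9.** *In an $n$-dimension game, suppose that $\mathcal P_1$ loses the bounded objective from $v$. Then*
$$\mathsf{val}^{\mathsf{PR}}_\lambda(v)=\Theta(1/\lambda)\qquad\text{or}\qquad\mathsf{val}^{\mathsf{PR}}_\lambda(v)=\Theta(\lambda^{-(1-1/k)})\ \text{ for some }k\in\{1,\dots,r\}.$$
*The rate is computable. For all $n$ and $d$, each of these $r+1$ rates occurs.*

**Overview.** We first ask how long $\mathcal P_1$ can keep the number of pending requests below a bound $B$. This time turns out to be infinite or of the order of an integer power of $B$. We then account for the requests that $\mathcal P_1$ can safely let accumulate, because he is able to answer them at will.

### 5.1 Survival games

A *survival game* is a game structure whose edges request and answer disjoint subsets of $I$. We call its vertices *states*. Some edges are *losing*, some others are *winning*, and the play stops on both kinds.

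The *counter* of $i\in I$ is the number of its requests since its last answer, or since the start if it has not been answered. Given an integer $B$, player $\mathcal P_1$ *fails* if, before any winning edge is taken, a losing edge is taken or a counter exceeds $B$. Let $\tau_q(B)\in\mathbb N\cup\{\infty\}$ be the number of steps for which he can avoid failing from state $q$.

**Lemma 10.** *Let $q$ be a state of a survival game.*

*(a) For each integer $k\ge0$, either $\tau_q(B)=O(B^k)$ or $\tau_q(B)=\Omega(B^{k+1})$, and one can decide which.*

*(b) Either $\tau_q(B)=O(B^r)$, or $\tau_q(B)=\infty$ for all large $B$.*

*Proof.* (a) We use induction on $k$, for all survival games at once. If $\mathcal P_2$ can force a losing edge, then $\tau_q=O(1)$. Otherwise $\tau_q(B)\ge B$. This settles $k=0$.

Let $k\ge1$. We maintain a set $Z$ of states known to satisfy $\tau=O(B^k)$, initially empty. For $S\subseteq I$ and a set $Y$ of states, define a survival game $G(S,Y)$ as follows. Losing and winning edges keep their status. Any other edge becomes

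- losing, if it enters $Z$;
- otherwise winning, if it answers an element of $S$;
- otherwise losing, if it requests an element of $S$ and enters $Y$.

Let $Y^S_0$ be the set of all states. Let $Y^S_{j+1}$ be the set of states with $\tau=O(B^{k-1})$ in $G(S,Y^S_j)$. These sets are computable by induction, and they decrease to a limit $Y^S$.

From $Y^S$, within $O(B^{k-1})$ steps, $\mathcal P_2$ can force one of three outcomes: a failure in the original game, a visit to $Z$, or a return to $Y^S$ with a request in $S$ and no answer in $S$. After $rB+1$ outcomes of the last kind, some counter exceeds $B$. So $\tau=O(B^k)$ on $Y^S$, and we may add $Y^S$ to $Z$. We repeat this until $Y^S\subseteq Z$ for all $S\subseteq I$.

It remains to show that $\tau=\Omega(B^{k+1})$ outside $Z$. By induction, there is $c>0$ with the following property for large $B$: from each state outside $Y^S_{j+1}$, player $\mathcal P_1$ survives $\lfloor cB^k\rfloor$ steps in $G(S,Y^S_j)$. He plays in blocks of this length, and cuts each block into *segments*.

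At the start of a segment, let $S$ be the set of elements of $I$ not yet answered in the block. The current state is outside $Z$, so it lies in $Y_j^S\setminus Y^S_{j+1}$ for some $j$. He follows his strategy for $G(S,Y_j^S)$ until the block ends or an edge requests or answers an element of $S$. Unless the play stops on an original winning edge, it avoids $Z$ and the original losing edges.

From one segment of a block to the next, either $S$ shrinks, or $S$ is unchanged and $j$ decreases. So a block has at most $M$ segments, for a constant $M$. This has two consequences for each $i\in I$.

- At any time, at most $M(B+1)$ requests of $i$ issued in a given block are pending.
- As long as $i$ has not been answered in a block, it has been requested at most $M$ times in that block.

During $B$ blocks, every counter therefore stays at most $M(B+1)+MB$. Hence $\tau_q(M(2B+1))\ge B\lfloor cB^k\rfloor$ for $q\notin Z$. Since $\tau_q$ is nondecreasing, this proves (a).

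(b) Consider the Streett game in which $\mathcal P_1$ must either take a winning edge, or play forever and answer infinitely often each $i$ that is requested infinitely often. If he wins from $q$, a finite-memory winning strategy keeps the counters bounded. Otherwise it would allow a cycle that requests some $i$ without answering it.

If he loses, fix a memoryless winning strategy of $\mathcal P_2$, and consider the part of the graph reachable under it. This part has no winning edge. Every strongly connected set of its non-losing edges requests some $i$ that it does not answer.

We claim that, in a subgraph of these edges requesting at most $j$ distinct elements, paths with counters at most $B$ have length $O(B^j)$. For $j=0$, the subgraph is acyclic. For $j>0$, a path crosses boundedly many strongly connected components. In each of them, some $i$ is requested and never answered, so the path requests it at most $B$ times there. The induction hypothesis applies between these requests. Taking $j=r$ gives $\tau_q=O(B^r)$. ∎

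### 5.2 From survival to frequencies

**Promises.** Fix a subgame $H$. For $v\in H$ and $P\subseteq I$, call $(v,P)$ *solvent* if $\mathcal P_1$ can force from $v$, in $H$, that all elements of $P$ be answered. This is a reachability game on a finite extension of $H$, so he can then do it within a constant number $D$ of steps.

We define a survival game that simulates each step of $H$ by two edges. At $(v,P)$, player $\mathcal P_1$ first chooses a set of *promises* $P'\supseteq P$, by an edge with no requests or answers. The owner of $v$ then chooses a successor $v'$. This second edge answers what $v$ answers, and requests what $v$ requests outside $P'$. It leads to $(v',P'')$, where $P''$ consists of the elements of $P'$ that $v$ does not answer. It is losing if $(v',P'')$ is not solvent. There are no winning edges. Write $\tau_v$ for the survival time from $(v,\emptyset)$.

**Lemma 11.** *Let $\lambda\ge D$.*

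*(a) If $\tau_v(B)\ge2\lambda$, then $\mathcal P_1$ can force from $v$ a history of length $\lambda$ with at most $rB+D$ open positions.*

*(b) If $\tau_v(B)<2\lambda$, then $\mathcal P_2$ can force from $v$ more than $B$ of the first $\lambda$ positions to be $\lambda$-bad.*

*Proof.* (a) Player $\mathcal P_1$ survives for $\lambda-D$ steps of $H$, and reaches a solvent pair $(v',P)$. At most $rB$ of the pending requests are recorded in the counters. All the others concern elements of $P$, and he answers them in the next $D$ steps.

(b) Suppose that $\mathcal P_2$ cannot do so. By determinacy, $\mathcal P_1$ has a strategy under which at most $B$ of the first $\lambda$ positions are bad. He follows it in the survival game, and promises $i$ whenever the current vertex requests $i$ and the counter of $i$ equals $B$. No counter exceeds $B$.

Consider a pair $(v',P)$ reached within $\lambda$ steps of $H$. For each $i\in P$, more than $B$ of the first $\lambda$ positions carry a pending request of $i$. They cannot all be bad, so every continuation consistent with the strategy answers $i$. Thus $(v',P)$ is solvent, and $\tau_v(B)\ge2\lambda$. ∎

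*Proof of Theorem 9.* Let $1\le k\le r$. Label a subgame $H$ poor if $\tau_v=O(B^k)$ for some $v\in H$, and good otherwise.

If $H$ is poor, Lemma 11(b) gives $\Omega(\lambda^{1/k})$ bad positions among the first $\lambda$. If $H$ is good, Lemmas 10 and 11(a) give blocks of length $\lambda$ with $O(\lambda^{1/(k+1)})$ open positions, and with $O(1)$ open positions when $k=r$. By Lemma 3, every vertex satisfies
$$\mathsf{val}_\lambda=\Omega(\lambda^{1/k-1})\qquad\text{or}\qquad\mathsf{val}_\lambda=\begin{cases}O(\lambda^{1/(k+1)-1})&\text{if }k<r,\\O(1/\lambda)&\text{if }k=r,\end{cases}$$
and we can compute which.

Take the least $k$ for which the first alternative holds. The second alternative for $k-1$, or the bound $\mathsf{val}_\lambda\le1$ when $k=1$, gives the matching upper bound. If there is no such $k$, then $\mathsf{val}_\lambda=\Theta(1/\lambda)$ by Proposition 4.

It remains to realize the rates. The rates $\Theta(1)$ and $\Theta(1/\lambda)$ are given by the last two examples of Section 4.5. For $2\le k\le r$, start from Lemma 8(a), apply (b) $k-2$ times, and then apply (d). This yields a one-dimension game with rate $\Theta(\lambda^{-(1-1/k)})$ and a priority function $p$ with values at most $2k\le nd$.

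We spread these priorities over $n$ dimensions by setting
$$p_m(v)=\begin{cases}p(v)-(m-1)d&\text{if }(m-1)d\le p(v)\le md,\\0&\text{if }p(v)\text{ is even and less than }(m-1)d,\\d&\text{otherwise.}\end{cases}$$
Each odd priority of $p$ becomes a request in exactly one dimension, where it is answered by the same vertices as before. The bad positions, and hence the rate, are unchanged. ∎
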